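\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Adequate functions without weak lower semicontinuity:\\ concentration and oscillation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract} We study the convexity of lower semicontinuous adequate functions that are not assumed to be weakly lower semicontinuous or strongly adequate. All such functions on $C(K)$ are convex if and only if $K$ is scattered. On a Hilbert space embedded in $L^q$, $2<q<\infty$, lower semicontinuity for the $L^q$ norm can replace weak lower semicontinuity if and only if the embedding is strictly singular. This covers the critical Sobolev embedding and extends Klee's theorem on Tchebychev sets. In the opposite direction, we construct a nonconvex lower semicontinuous adequate function on $L^1$ whose domain is bounded in $L^\infty$. Such functions therefore exist even on spaces with no infinite dimensional reflexive subspace.

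\section{Introduction}

A function is adequate when, roughly speaking, each of its linear perturbations has exactly one minimizer. Volle and Hiriart-Urruty \cite{VH} proved that a weakly lower semicontinuous adequate function on a reflexive space is convex, which contains Klee's theorem on weakly closed Tchebychev sets \cite{Kl}. The extensions to other spaces in \cite{SR}, \cite{CHP} and \cite{RS} keep weak lower semicontinuity or compactness of the sublevel sets. Volle and Z\u{a}linescu \cite{VZ} showed that a lower semicontinuous (lsc) function on any Banach space is convex if it is strongly adequate, that is, if in addition all minimizing sequences converge (see also \cite{VHZ}). One cannot simply drop both assumptions: Bardamov and Skvortsov \cite{BS} have recently constructed nonconvex Tchebychev sets, and hence nonconvex lsc adequate functions, in Hilbert spaces.

In this paper we ask which kinds of noncompactness allow such examples. A weakly convergent sequence of functions can fail to converge strongly because it concentrates, possibly at infinity, or because it oscillates. The two mechanisms turn out to have opposite effects.

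Sections 3 and 4 deal with concentration. Theorem \ref{t1} says that the closed convex hull of a lsc adequate function is recovered along weakly convergent sequences whose images under a prescribed operator $T$ converge in norm. Here $T$ is any operator into $C(K)$ with $K$ scattered, or any operator from a Hilbert space into $L^q$, $q>2$, that turns weak convergence into local convergence in measure. In particular, every lsc adequate function on $c_0$ is convex (Corollary \ref{c1}), although it need not be strongly adequate. Corollary \ref{c2} is a multiplicity result for functionals with critical growth on $\R^d$.

Section 5 deals with oscillation. In Theorem \ref{t2} we construct a nonconvex lsc adequate function on $L^1$ whose domain is bounded in $L^\infty$. The examples of \cite{BS} use orthogonal directions inside a Hilbert ball. No infinite dimensional ball is available in our setting, and we proceed instead by perturbing an obstacle problem. The function works in every rearrangement invariant space (Corollary \ref{c3}), including one in which every infinite dimensional closed subspace contains $c_0$ (Example \ref{e1}).

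In Section 6 we obtain two exact statements. Theorem \ref{t3} characterizes the scattered compact spaces, and Theorem \ref{t4} characterizes the operators into $L^q$, $q>2$, whose norm can replace the weak topology in the theorems of Klee and of Volle and Hiriart-Urruty. We do not obtain a description of all Banach spaces on which lsc adequate functions are convex.

\section{Notation and preliminaries}

All Banach spaces are real. We write $F(X)$ for the set of proper functions $J:X\to\R\cup\{+\infty\}$ on the Banach space $X$. The conjugate of $J$ is $J^*$, the conjugate of $J^*$ on $X^{**}$ is $J^{**}$, and $H:=J^{**}|_X$ is the closed convex hull of $J$. We put
\[
MJ(x^*):=\arg\min(J-x^*),\qquad D:=\dom\partial J^*,
\]
where $\partial J^*$ takes its values in $X^{**}$. Every minimizer of $J-x^*$ also minimizes $H-x^*$. Following \cite{VH} and \cite{VZ}, $J$ is \emph{adequate} if $D$ is nonempty and open and $MJ(x^*)$ is a singleton for each $x^*\in D$. It is \emph{cofinite} if $\dom J^*=X^*$. If $D$ is open, then $D=\operatorname{int}(\dom J^*)$ and $J^*$ is continuous on $D$. Hence for each $x^*\in D$ there are $\alpha>0$ and $\beta\in\R$ with
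\begin{equation}\label{coer}
H-x^*\geq\alpha\|\cdot\|-\beta .
\end{equation}

We shall use the following known results.

\medskip
\noindent(F1) (Stegall \cite{St}; see \cite[Section 5]{Ph}.) If $C$ is a nonempty weakly compact convex set and $f:C\to\R$ is lsc and bounded below, there are arbitrarily small $x^*\in X^*$ such that $f-x^*$ has a strong minimum on $C$, that is, every minimizing sequence converges to the minimizer. In particular, $C$ has a point $u$ such that every sequence of $C$ converging weakly to $u$ converges in norm.

\noindent(F2) (Saint Raymond \cite[Th.\ 2.4]{SR}.) If $f\in F(X)$ is weakly lsc and $f-x^*$ attains its minimum for every $x^*\in X^*$, then the sublevel sets of $f$ are weakly compact.

\noindent(F3) (Simons \cite{Si}.) Let $(F_m)$ be a uniformly bounded sequence of real functions on a set $B$, all of whose infinite convex combinations attain their supremum. Then $\sup_B\limsup_mF_m\geq\inf\{\sup_BF\mid F\in\operatorname{conv}(F_m)\}$.

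\noindent(F4) (Brezis--Lieb \cite{BL}.) If $(h_k)$ is bounded in $L^q$, $1\leq q<\infty$, and $h_k\to0$ a.e., then $\|f+h_k\|_q^q-\|h_k\|_q^q\to\|f\|_q^q$ for every $f\in L^q$.

\medskip
By the Eberlein--\v{S}mulian theorem, each point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set. A compact Hausdorff space $K$ is \emph{scattered} if each of its nonempty subsets has an isolated point. In this case the metrizable continuous images of $K$ are countable and $C(K)$ is an Asplund space. Otherwise $K$ maps continuously onto $[0,1]$. The dual ball of a separable, reflexive or Asplund space is weak$^*$ sequentially compact. For these facts see \cite{FHHMZ}.

\section{Relaxation of adequate functions}

Our positive results use the existence of minimizers only to obtain compactness. We therefore isolate the following notion.

\begin{definition}
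A function $J\in F(X)$ is \emph{semi-adequate} if $D$ is nonempty and open, each $MJ(x^*)$ has at most one element, and $H-x_0^*$ has weakly compact sublevel sets for some $x_0^*\in D$.
\end{definition}

By (\ref{coer}), the last condition is automatic when $X$ is reflexive. The next lemma adapts the usual deduction of James' theorem from (F3).

\begin{lemma}\label{l1}
Let $J$ be adequate. If $J$ is cofinite, or if the dual ball of $X$ is weak$^*$ sequentially compact, then $J$ is semi-adequate.
\end{lemma}

Proof. In the cofinite case (F2) applies to $H$. In the other case we first show that $\partial J^*(y)\subset X$ for $y\in D$. Put $\hat H:=H-y+J^*(y)$, so that $\inf\hat H=0$ and $\hat H\geq\alpha\|\cdot\|-\beta$ for some $\alpha>0$ and $\beta$. If $\|h\|\leq\alpha/2$, then $y+h\in D$, and so $\hat H-h$ has a minimizer. All these minimizers lie in one bounded set $B=\{\hat H\leq c\}$ with $c\geq1$.

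Suppose that $\xi\in\partial J^*(y)$ and $\operatorname{dist}(\xi,X)>\delta>0$. Since $J^{**}$ is the weak$^*$ lsc hull of $H$, the point $\xi$ is in the weak$^*$ closure of each set $\{\hat H\leq1/n\}$. Choose inductively $g_n$ in the dual ball, vanishing at $x_1,\dots,x_{n-1}$ and with $\xi(g_n)>\delta$, and then $x_n$ with $\hat H(x_n)\leq1/n$ and $g_m(x_n)>\delta$ for $m\leq n$. Along a subsequence, $g_m$ converges weak$^*$ to some $g$, which vanishes at every $x_n$. Along this subsequence put $F_m:=\frac\alpha4(g_m-g)-\hat H$. Then $\limsup F_m\leq0$ on $B$, while evaluation at the $x_n$ gives $\sup_BF\geq\alpha\delta/4$ for each $F\in\operatorname{conv}(F_m)$. This contradicts (F3).

We may now assume that $0\in D$ and $H\geq1$. For any $y\in X^*$, the function $(J^{**})^2-y$ is coercive and weak$^*$ lsc, so it has a minimizer $\xi\in X^{**}$. Comparing along segments starting at $\xi$, we see that $\xi$ also minimizes $\lambda J^{**}-y$, where $\lambda:=2J^{**}(\xi)$. Thus $\xi\in\partial J^*(y/\lambda)\subset X$, and (F2) applies to $H^2$. \hfill$\square$

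\begin{proposition}\label{p1}
Let $J$ be lsc and semi-adequate. For every $c>\inf H$, the set $\{J\leq c\}$ is weakly dense in $\{H\leq c\}$.
\end{proposition}

Proof. Let $x_0\in\dom H$, let $\Lambda:X\to\R^n$ be linear and continuous, and let $\eps>0$. Assume that $\xi:=\Lambda x_0$ is in the relative interior of $\Lambda(\dom H)$. We shall find $\bar x$ with $\Lambda\bar x=\xi$ and $J(\bar x)\leq H(x_0)+\eps$. This suffices, because $\{H<c\}$ is dense in $\{H\leq c\}$, and the assumption on $\xi$ can be met by moving $x_0$ slightly along a segment of $\dom H$. Including $x_0^*$ among the coordinates of $\Lambda$ and subtracting it from $J$, we may suppose that $x_0^*=0$.

Let $E:=\Lambda^{-1}(\xi)$ and $C:=E\cap\{H\leq H(x_0)+\eps\}$. By (\ref{coer}), if $y\in X^*$ is small, then $C$ contains every $x\in E$ with $(H-y)(x)\leq(H-y)(x_0)+\eps/2$. By (F1) we can therefore choose $y$ so that $H-y$ has a strong minimum over $E$ at some $\bar x\in C$. The convex function $\zeta\mapsto\inf\{(H-y)(x)\mid\Lambda x=\zeta\}$ has a subgradient $\mu$ at $\xi$. Hence $\bar x$ minimizes $H-z$ over $X$, where $z:=y+\mu\circ\Lambda$, and so $z\in D$. Put $\hat J:=J-z+J^*(z)$ and $\hat H:=H-z+J^*(z)$. Then $\hat J\geq\hat H\geq0=\hat H(\bar x)$. We claim that
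\begin{equation}\label{wp}
\Lambda u_k\to\xi,\quad \hat H(u_k)\to0\quad\Longrightarrow\quad u_k\to\bar x .
\end{equation}
Indeed, take a polytope $\Pi\subset\dom H$ such that $\Lambda(\Pi)$ is a neighborhood of $\xi$ in the affine hull of $\Lambda(\dom H)$. For large $k$ there are $v_k\in\Pi$ and $t_k\geq0$, with $t_k\to0$, such that $(1-t_k)u_k+t_kv_k\in E$. These points form a minimizing sequence on $E$, which gives (\ref{wp}).

The point $(\bar x,0)$ is in the closed convex hull of the epigraph of $\hat J$. Carath\'eodory's theorem, applied to the points $(\Lambda x,\hat J(x))\in\R^{n+1}$, provides convex combinations
\[
u_k=\sum_{i=1}^{n+2}\lambda_{i,k}x_{i,k}\quad\text{with}\quad\Lambda u_k\to\xi,\quad\sum_{i=1}^{n+2}\lambda_{i,k}\hat J(x_{i,k})\to0 .
\]
By (\ref{wp}), $u_k\to\bar x$. We may assume that $\lambda_{i,k}\to\lambda_i$ for each $i$. If $\lambda_i=0$, then $\lambda_{i,k}x_{i,k}\to0$ by (\ref{coer}) for $z$. If $\lambda_i>0$, then $\hat J(x_{i,k})\to0$, the sequence $(x_{i,k})_k$ is bounded, and we may assume that $(\Lambda x_{i,k})_k$ converges. In this case (\ref{wp}) also applies to the convex combinations $u_k+\lambda_{i,k}(x_{i,l}-x_{i,k})$ as $k,l\to\infty$. Consequently $(x_{i,k})_k$ is a Cauchy sequence. Since $J$ is lsc, its limit is the only element of $MJ(z)$. It follows that $\bar x\in MJ(z)$, whence $J(\bar x)=H(\bar x)\leq H(x_0)+\eps$. \hfill$\square$

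\section{Concentration}

We consider bounded linear operators $T$ of the following two types.

\medskip
\noindent(T1) $T:X\to C(K)$, where $X$ is any Banach space and $K$ is scattered. Every operator into $c_0$ is of this type.

\noindent(T2) $T:X\to L^q(\mu)$, where $X$ is a Hilbert space, $2<q<\infty$, and $Tx_k\to0$ in measure on sets of finite measure whenever $x_k\to0$ weakly.

\medskip
The next lemma would be trivial for a compact operator. It is similar in spirit to the Lyapunov theorem of Kadets and Shekhtman \cite{KS} for measures with values in $c_0$ or in $\ell^p$, $p\neq2$. The weights $1+1/n$ in its proof come from the theory of polyhedral renormings (see \cite{Haj}).

\begin{lemma}\label{l2}
Let $T$ be of type \emph{(T1)} or \emph{(T2)}, and let $S$ be a weakly dense subset of a weakly compact convex set $C\subset X$. Then $T(S)$ is norm dense in $T(C)$.
\end{lemma}

Proof. Otherwise, after a translation, $0\in C$ and $\|Ts\|\geq2\rho>0$ for all $s\in S$.

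Let $T$ be of type (T1). Start with a sequence of $S$ converging weakly to $0$, and repeatedly adjoin sequences of $S$ converging weakly to the rational convex combinations of the points already chosen. We obtain a countable subset of $S$ whose weak closure is convex and contains $0$. So we may assume that $S$ is countable. The closed unital algebra generated by $T(S)$ is then of the form $C(K_0)$, where $K_0$ is a metrizable image of $K$ and hence countable. This gives a bounded sequence $(f_n)\subset X^*$ with $\|Tx\|=\max_n|f_n(x)|$ on $C$. Put
\[
p(x):=\sup_n(1+1/n)|f_n(x)|,\qquad C_1:=\{x\in C\mid p(x)\leq\rho\},
\]
and let $u\in C_1$ be given by the last assertion of (F1). Since the maximum defining $\|Tu\|$ is attained, $\|Tu\|<\rho$. Take $s_k\in S$ converging weakly to $u$. There are $t\in{}]0,1]$ and $N$ such that $v_k:=u+t(s_k-u)$ satisfies $(1+1/N)\|Tv_k\|\leq\rho$ for all $k$. As $f_n(v_k)\to f_n(u)$ for $n<N$, we get $\limsup p(v_k)\leq\rho$. Hence $\lambda_kv_k\in C_1$ for some $\lambda_k\to1$. These points converge weakly to $u$, and therefore in norm. So $s_k\to u$, contradicting $\|Tu\|<\rho$.

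Let $T$ be of type (T2), and let $M>0$. By (F1), for some $y$ with $\|y\|\leq1$, the function $F(x):=M\|Tx\|^q-\|x\|^2-\la x,y\ra$ has a minimizer $u$ on $C$. Since $F(u)\leq0$ and $C$ is bounded, we have $\|Tu\|\leq\rho$ if $M$ is large. Take $u+e_k\in S$ with $e_k\to0$ weakly. The functions $Te_k$ vanish outside a $\sigma$-finite set. Passing to a subsequence, we may thus assume that $Te_k\to0$ a.e., $\|Te_k\|\to a\geq\rho$ and $\|e_k\|\to a'>0$. By (F4),
\[
F(u+te_k)-F(u)\to M(ta)^q-(ta')^2 .
\]
The limit is negative for small $t>0$, a contradiction. \hfill$\square$

\begin{definition}
Given a bounded operator $T$ on $X$, a function $J$ is \emph{$T$-lsc} if $J(x)\leq\liminf J(x_k)$ whenever $x_k\to x$ weakly and $Tx_k\to Tx$ in norm. A set is \emph{$T$-closed} if its indicator function is $T$-lsc.
\end{definition}

For compact $T$ this is sequential weak lower semicontinuity, and for the identity it is lower semicontinuity. Every $T$-lsc function is lsc.

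\begin{theorem}\label{t1}
Let $J\in F(X)$ be lsc and semi-adequate, and let $T$ be of type \emph{(T1)} or \emph{(T2)}. For each $x\in\dom H$ there is a sequence $(x_m)$ such that
\[
x_m\to x\ \text{weakly},\qquad\|Tx_m-Tx\|\to0,\qquad J(x_m)\to H(x).
\]
In particular, if $J$ is $T$-lsc, then $J$ is convex.
\end{theorem}

Proof. We may assume that $x_0^*=0$. Fix $m$ and put $c:=H(x)+1/m$. Let $W$ be a closed convex weak neighborhood of $x$. Every point of $C:=\{H\leq c\}\cap W$ is a limit of points of $C$ lying in the weak interior of $W$, namely points of the segment joining it to $x$. By Proposition \ref{p1}, $\{J\leq c\}\cap W$ is therefore weakly dense in $C$. By Lemma \ref{l2}, $W$ meets
\[
S_m:=\{u\mid J(u)\leq H(x)+1/m,\ \|Tu-Tx\|\leq1/m\}.
\]
Thus each $S_m$ contains a sequence converging weakly to $x$. All these sequences lie in a separable weakly compact set, which is weakly metrizable. We can therefore choose $x_m\in S_m$ converging weakly to $x$. Finally, $\liminf J(x_m)\geq\liminf H(x_m)\geq H(x)$. If $J$ is $T$-lsc, we obtain $J\leq H$, and so $J=H$. \hfill$\square$

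\begin{corollary}\label{c1}
Every lsc adequate function on $X$ is convex in each of the following cases:

\emph{(i)} $X$ is isomorphic to a subspace of $C(K)$ with $K$ scattered, for instance $X=c_0$;

\emph{(ii)} $X$ is separable and there is an operator $T:X\to c_0$ such that every weakly null sequence with $Tx_k\to0$ is norm null.
\end{corollary}

Proof. Lemma \ref{l1} applies, and every lsc function is $T$-lsc for an operator of type (T1). \hfill$\square$

\begin{remark}
Case \emph{(ii)} includes the separable Schur spaces, with $T=0$. By \cite[Prop.\ 4.e.3]{LT} it also includes the Lorentz spaces $d(w,1)$, with $T$ the inclusion. The corollary does not reduce to the theorem of \cite{VZ}. On $c_0$, the function equal to $\sum2^{-n}x_n^2$ if $\sum|x_n|\leq1$, and to $+\infty$ otherwise, is lsc and adequate, while the unit vectors form a divergent minimizing sequence.
\end{remark}

\begin{corollary}\label{c2}
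Let $d\geq3$, $2<q\leq2d/(d-2)$, and let $\Phi:L^q(\R^d)\to\R\cup\{+\infty\}$ be lsc. If $J(u):=\frac12\|u\|_{H^1}^2+\Phi(u)$ is cofinite and nonconvex on $H^1(\R^d)$, then $J-f$ has at least two global minimizers for some $f\in H^{-1}(\R^d)$.
\end{corollary}

Proof. By Rellich's theorem the Sobolev embedding $T$ is of type (T2), and $J$ is $T$-lsc. If there were no such $f$, then $J$ would be semi-adequate, and hence convex. \hfill$\square$

\section{Oscillation}

In this section the Lebesgue spaces are taken over $[0,1]$, and $\la x,y\ra:=\int_0^1xy$.

\begin{theorem}\label{t2}
There is a nonconvex lsc function $J\in F(L^1)$, with $\dom J\subset\{x\mid\|x\|_\infty\leq3\}$, such that $J-\la\cdot,y\ra$ has exactly one minimizer on $\dom J$ for every $y\in L^1$.
\end{theorem}

We shall construct the conjugate of $J$, together with a selection of its subdifferential that has a closed graph. At each step we create a small kink in a rapidly oscillating direction. It prevents the selection from converging in norm at the kinks created in the previous step.

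Let $Y$ be the space $L^1$ with the topology of convergence in measure, which is separable and metrizable. A bounded map from a subset of $Y$ into $L^\infty$ is called \emph{continuous} if it is continuous into $(L^1,\|\cdot\|_1)$, and \emph{weakly continuous} if it is continuous into $(L^\infty,w^*)$. Subgradients and G\^ateaux derivatives are taken in the normed space $L^1$, so they belong to $L^\infty$. Recall that a continuous convex function is G\^ateaux differentiable on any open set on which its subdifferential has a norm-to-weak$^*$ continuous selection. Recall also that the chain rule holds for G\^ateaux derivatives when the outer function is Lipschitz.

For $h\in L^1$, let $v=Ah$ be the solution of $-v''=h$, $v(0)=v(1)=0$. The operator $A$ is symmetric and $\la h,Ah\ra=\|v'\|_2^2$. Let $B$ be the unit ball of $L^\infty$, and put
\[
g(y):=\max_{x\in B}\big(\la x,y\ra-\tfrac12\la x,Ax\ra\big),\qquad y\in L^1.
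\]
The maximizer $x=b(y)$ is unique and is characterized by
\begin{equation}\label{vi}
(y-Ax)(x-z)\geq0\quad\text{a.e., for every }z\in B.
\end{equation}
The function $g$ is convex, $b(y)\in\partial g(y)$, and $b(0)=0$.

Fix a smooth function $\omega:[0,1]\to[0,1]$ equal to $1$ near $0$ and to $0$ near $1$. For $u\in{}]0,1]$, let $j=j(u)$ be the integer part of $1/u$, let $\alpha:=\omega(1/u-j)$, and put
\[
w_u(\tau):=\alpha\sin(2^j\pi\tau)+(1-\alpha)\sin(2^{j+1}\pi\tau),\qquad\varphi(u):=Aw_u,\qquad f_u:=4^j\varphi(u).
\]
Set $\varphi(0):=0$. The derivatives of $\alpha$ grow polynomially in $j$, while $A$ multiplies $\sin(2^j\pi\tau)$ by $4^{-j}\pi^{-2}$. Hence $\varphi:[0,1]\to L^\infty$ is of class $C^2$. Moreover $w_u,f_u\in B$, and $f_u\to0$ weak$^*$ as $u\to0$.

Part (b) of the next lemma is the $L^1$ contraction argument of Brezis and Strauss \cite{BrS}.

\begin{lemma}\label{l3}
Let $r:=1/3200$ and $\kappa:=1/200$.

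\emph{(a)} The map $b$ is weakly continuous on $Y$. In particular, $b=\nabla g$.

\emph{(b)} $\|b(y+Aw)-b(y)\|_1\leq\|w\|_1$ for all $y,w\in L^1$.

\emph{(c)} If $\|b(y)\|_1\leq r$, $0<\delta\leq1/2$ and $0<u\leq1$, then
\[
g(y+\delta\varphi(u))+g(y-\delta\varphi(u))-2g(y)\geq\kappa\delta^24^{-j(u)}.
\]
\end{lemma}

Proof. (a) Let $y_k\to y$ in measure. We may assume that $x_k:=b(y_k)\to x$ weak$^*$, so that $Ax_k\to Ax$ uniformly. Choose sets $E_k$ with $|E_k|\to1$ and $\sup_{E_k}|y_k-y|\to0$. Integrating (\ref{vi}) over $E_k$ and passing to the limit, we get $\la x-z,y-Ax\ra\geq0$ for all $z\in B$. Thus $x=b(y)$.

(b) Let $x:=b(y)$, $x':=b(y+Aw)$, $h:=w+x-x'$ and $v:=Ah$. Two applications of (\ref{vi}) give $v\,(x'-x)\geq0$ a.e. So $|x'-x|=(w-h)\operatorname{sign}v$ where $v\neq0$. On $\{v=0\}$ we have $h=-v''=0$ a.e., and so $|x'-x|=|w|$ there. On a component $]a,c[$ of $\{v>0\}$ we have $\int_a^ch=v'(a)-v'(c)\geq0$, and the opposite inequality holds on the components of $\{v<0\}$. Hence $\int h\operatorname{sign}v\geq0$, and (b) follows.

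(c) Let $x:=b(y)$ and $w:=w_u$. Divide $[0,1]$ into intervals $I$ of length $2^{1-j}$, and let $R$ be the map that reflects each $I$ about its midpoint. Then $w\circ R=-w$. The union $E$ of $\{|x|>1/2\}$ and its image under $R$ has measure at most $4r$. The function $h:=w1_E$ has mean zero on each $I$. Since $(Ah)'$ has mean zero and differs from $-\int_0^{\cdot}h$ by a constant,
\[
\la h,Ah\ra\leq\Big\|\int_0^{\cdot}h\Big\|_2^2\leq|I|^2\|h\|_2^2\leq16r4^{-j}=4^{-j}/200 .
\]
On the other hand, $\la w,Aw\ra=\frac{4^{-j}}{2\pi^2}\big(\alpha^2+\frac14(1-\alpha)^2\big)\geq4^{-j}/100$. The functions $x\pm\delta(w-h)$ belong to $B$. Using them in the definition of $g(y\pm\delta Aw)$, we find that the left side of (c) is at least $\delta^2(\la w,Aw\ra-\la h,Ah\ra)$. \hfill$\square$

\medskip
We also need cut-off functions whose lack of convexity can be corrected by a small convex term. Call $q:L^1\to\R$ \emph{$\gamma$-smooth} if it is G\^ateaux differentiable, $\|\nabla q\|_\infty\leq\gamma$, and $\nabla q$ is continuous on $Y$. Let $\mathcal X$ be the set of $\chi\in C^2[0,1]$ with $|\chi'|\leq1$ and $|\chi''|\leq1$.

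\begin{lemma}\label{l4}
Let $\Omega\subset Y$ be open, let $a:\Omega\to{}]0,\infty[$ be locally bounded away from zero, and let $0<\gamma\leq1$. There are $\gamma$-smooth functions $u$ and $q$ with the following properties: $u:Y\to[0,\gamma]$ is continuous, $\{u>0\}=\Omega$, $u\leq a$ on $\Omega$, $q(0)=0$, and $\chi\circ u+q$ is convex for every $\chi\in\mathcal X$.
\end{lemma}

Proof. We use a form of Hartman's composition rule \cite{Har}: if $0\leq m\leq1$ and both functions $q\pm m$ are convex, then $\chi\circ m+\frac12m^2+2q$ is convex for $\chi\in\mathcal X$. Indeed, $\chi(t)+t^2/2$ is the supremum on $[0,1]$ of affine functions with slopes in $[-2,2]$.

For $z\in L^1$ put
\[
m_z(y):=\int\frac{(y-z)^2}{1+(y-z)^2},\qquad q_z(y):=6\int\sqrt{1+(y-z)^2}.
\]
Comparing the second derivatives of the integrands shows that $q_z\pm m_z$ are convex. The function $m_z$ is continuous on $Y$, and the sets $\{m_z<\rho\}$, $0<\rho\leq1$, form a base of neighborhoods of $z$. Write $\Omega$ as a union of sets $\{m_{z_k}<\rho_k\}$, $k\geq1$, on each of which $a\geq a_k$ for some $a_k\in{}]0,1]$. Put
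\[
\theta_k:=\tfrac16(\rho_k-m_{z_k})_+^3,\qquad q_k:=\tfrac12m_{z_k}^2+2q_{z_k}.
\]
These functions are $13$-smooth, and $q_k\pm\theta_k$ are convex by the rule. Let
\[
u:=c\sum_k2^{-k}a_k\theta_k,\qquad\tilde q:=c\sum_k2^{-k}a_k(q_k-q_k(0)),\qquad q:=\tfrac12(u^2-u(0)^2)+2\tilde q .
\]
Since $\tilde q\pm u$ are convex, the rule gives the last assertion. The others hold for small $c>0$. \hfill$\square$

\medskip
Put $\delta_n:=10^{-6n}$, $d_n:=\delta_1+\dots+\delta_n$ with $d_0:=0$, and $r_n:=r/4+8d_{n-1}$.

\begin{lemma}\label{l5}
There are convex functions $G_n:L^1\to\R$, maps $s_n:Y\to L^\infty$ and decreasing open sets $\Omega_n\subset Y$, with $G_0=g$, $s_0=b$ and $\Omega_0=Y\setminus\{0\}$, which satisfy \emph{(i)} for $n\geq0$ and \emph{(ii)--(iv)} for $n\geq1$. Here
\[
Z_n:=\Omega_{n-1}\setminus\Omega_n,\qquad D_n:=\{y\in\Omega_{n-1}\mid\|s_{n-1}(y)\|_1\leq r_n\}.
\]

\emph{(i)} For all $y$ we have $s_n(y)\in\partial G_n(y)$ and $\|s_n(y)\|_\infty\leq1+d_n$. On $\Omega_n$,
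\begin{equation}\label{rep}
s_n(y)=\sum_ip_i(y)\,b(y+Av_i(y))+c(y),
\end{equation}
where the sum is finite, the functions $p_i\geq0$ are continuous with sum $1$, and the maps $v_i$ and $c$ are continuous with values in $d_nB$.

\emph{(ii)} For all $y$, $\|s_n(y)-s_{n-1}(y)\|_1\leq2\delta_n$ and $|G_n(y)-G_{n-1}(y)|\leq\delta_n(3+\|y\|_1)$.

\emph{(iii)} $Z_n\subset D_n$, the restriction of $s_n$ to $Z_n$ is weakly continuous, and the restriction of $s_n-s_{n-1}$ to $Y\setminus\Omega_{n-1}$ is continuous.

\emph{(iv)} There is a continuous $u_n:Y\to[0,1]$ with $\{u_n>0\}=\Omega_{n-1}$ such that $|\la s_n(y),f_{u_n(y)}\ra|\geq\kappa\delta_n/4$ for all $y\in D_n$.
\end{lemma}

Proof. Property (i) is clear for $n=0$. Assume it for $n-1$, and write $G,s,\Omega$ for $G_{n-1},s_{n-1},\Omega_{n-1}$. Then $G$ is $2$-Lipschitz. By (\ref{rep}) and Lemma \ref{l3}(a), $s$ is weakly continuous on $\Omega$, so $s=\nabla G$ there. Put $\delta:=\delta_n$ and $\eps:=\kappa\delta/12$. Let $M\geq1$ be a bound for $2\|\varphi'\|_1$ and $2\|\varphi''\|_1$, and let $\gamma:=\eps/(4M)$.

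\emph{Step 1: two shifted copies of $G$.} For $y\in\Omega$ we freeze the coefficients in (\ref{rep}) and define
\[
g_y(z):=\sum_ip_i(y)\,g(z+Av_i(y))+\la c(y),z\ra .
\]
Then $\nabla g_y(y)=s(y)$. By Lemma \ref{l3}(b), for $z\in\Omega$,
\[
\|s(z)-\nabla g_y(z)\|_1\leq\sum_i\big(|p_i(z)-p_i(y)|+\|v_i(z)-v_i(y)\|_1\big)+\|c(z)-c(y)\|_1 .
\]
So each point of $\Omega$ has a neighborhood in $\Omega$ such that the left side is at most $\eps$ for all $y,z$ in it. Since $\varphi(u)\to0$ as $u\to0$, Lemma \ref{l4} provides $u=u_n$ and $q$ such that $\psi(y):=\delta\varphi(u(y))$ satisfies
\begin{equation}\label{fr}
z\in\Omega\ \text{ and }\ \|s(z)-\nabla g_y(z)\|_1\leq\eps\qquad\text{for }y\in\Omega,\ z=y+t\psi(y),\ |t|\leq1 .
\end{equation}
Put $G_\pm(y):=G(y\pm\psi(y))$. The function $G$ is a supremum of affine functions with slopes $x\in2B$, and for such $x$ we have $\pm M^{-1}\delta\la x,\varphi(\cdot)\ra\in\mathcal X$. Hence $G_\pm+Mq$ are convex on $L^1$.

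For $y\in\Omega$ put $x_\pm(y):=s(y\pm\psi(y))$. These maps are weakly continuous. The chain rule, (\ref{fr}) and Lemma \ref{l3}(b) give
\begin{equation}\label{gr}
\nabla G_\pm(y)=x_\pm(y)\pm\delta\la x_\pm(y),\varphi'(u(y))\ra\nabla u(y),\qquad\|x_\pm(y)-s(y)\|_1\leq\delta+\eps .
\end{equation}
The difference
\[
\Delta(y):=G_+(y)-G_-(y)=\int_{-1}^1\la s(y+t\psi(y)),\psi(y)\ra\,dt
\]
is continuous on $\Omega$.

\emph{Step 2: the larger copy has an oscillating slope.} Let $y\in D_n$ and $j:=j(u(y))$. By (\ref{rep}) and Lemma \ref{l3}(b), $\|b(y+Av_i(y))\|_1\leq r_n+3d_{n-1}\leq r$ for all $i$. Thus the inequality of Lemma \ref{l3}(c) holds for $g_y$ at the point $y$. Integrating (\ref{fr}) in $t$ and using $\|\psi(y)\|_\infty\leq\delta4^{-j}$, we obtain
\[
G_+(y)+G_-(y)-2G(y)\geq(\kappa\delta-2\eps)\,\delta4^{-j}.
\]
Let $\sigma$ be the sign of $\Delta(y)$, with $\sigma=+$ if $\Delta(y)=0$. Then $G_\sigma(y)-G(y)$ is at least half of the left side, and by convexity it is at most $\sigma\la x_\sigma(y),\psi(y)\ra$. Therefore
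\begin{equation}\label{osc}
|\la x_\sigma(y),f_{u(y)}\ra|\geq\kappa\delta/2-\eps .
\end{equation}

\emph{Step 3: a partly smoothed maximum.} The set $D_n$ is closed in $\Omega$, because $\|\cdot\|_1$ is weak$^*$ lsc on $L^\infty$. Put $Z_n:=\{y\in D_n\mid\Delta(y)=0\}$ and $\Omega_n:=\Omega\setminus Z_n$, an open set. Apply Lemma \ref{l4} to $\Omega_n$, with $a=\eps|\Delta|$ on $D_n\setminus Z_n$ and $a=1$ elsewhere, and call the resulting functions $\eta$ and $\bar q$. Put $Q:=Mq+\bar q$ and
\[
G_n:=\tfrac12\Big(G_++G_-+\sqrt{(G_+-G_-)^2+\eta^2}\Big)+Q=\max_{(2p-1)^2+4\beta^2\leq1}\big(pG_++(1-p)G_-+\beta\eta+Q\big).
\]
Each function under the maximum is convex, and so are $G_n$ and $Q$. Moreover $G_n\geq G+Q$, with equality outside $\Omega$. For $y\notin\Omega$ we put $s_n(y):=s(y)+\nabla Q(y)$, which is thus in $\partial G_n(y)$.

At $y\in Z_n$ the maximum is attained for $p=1$, $\beta=0$. At $y\in\Omega_n$ it is attained for
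\[
p=\frac12+\frac{\Delta}{2\sqrt{\Delta^2+\eta^2}},\qquad\beta=\frac{\eta}{2\sqrt{\Delta^2+\eta^2}},
\]
and these values depend continuously on $y\in\Omega_n$. In both cases we put
\[
s_n:=p\nabla G_++(1-p)\nabla G_-+\beta\nabla\eta+\nabla Q=:px_++(1-p)x_-+\zeta .
\]
Then $s_n(y)$ is the gradient at $y$ of a convex minorant of $G_n$ that agrees with $G_n$ at $y$, so $s_n(y)\in\partial G_n(y)$. By (\ref{gr}) and the choice of $\gamma$, we have $\|\zeta\|_\infty\leq\eps$ and $\|\nabla Q\|_\infty\leq\eps$, and the restrictions of $\zeta$ to $\Omega_n$ and to $Z_n$ are continuous. Properties (ii) and (iii), and the bound on $\|s_n\|_\infty$, follow. Substituting (\ref{rep}) into $x_\pm$ gives (\ref{rep}) for $s_n$, the new shifts being $v_i(y\pm\psi(y))\pm\delta w_{u(y)}$.

Finally, let $y\in D_n$. The weight of $x_{-\sigma}$ in $s_n(y)$ is $0$ if $y\in Z_n$, and at most $\eta/(2|\Delta|)\leq\eps/2$ otherwise. Hence $\|s_n(y)-x_\sigma(y)\|_1\leq2\eps$. Since $\kappa\delta/2-3\eps=\kappa\delta/4$, (\ref{osc}) gives (iv). \hfill$\square$

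\medskip
By (ii), $G_n$ converges pointwise to a convex function $G_\infty$, and $s_n$ converges to a selection $s_\infty$ of $\partial G_\infty$, with
\begin{equation}\label{tail}
\|s_\infty(y)\|_\infty\leq2,\qquad\|s_\infty(y)-s_n(y)\|_1\leq3\delta_{n+1}.
\end{equation}

\begin{lemma}\label{l6}
If $y_k\to y$ in $Y$ and $s_\infty(y_k)\to x$ in $L^1$, then $x=s_\infty(y)$. If moreover $y=0$, then $y_k=0$ for large $k$.
\end{lemma}

Proof. By (\ref{tail}) and the weak$^*$ lower semicontinuity of $\|\cdot\|_1$,
\begin{equation}\label{near}
\|x-s_m(y)\|_1\leq3\delta_{m+1}\quad\text{whenever $s_m$ is weakly continuous at $y$.}
\end{equation}
This settles the case in which $y$ belongs to every $\Omega_m$. Otherwise $y\in Z_n$ for some $n\geq0$, where $Z_0:=\{0\}$. By Lemma \ref{l5}(iii) and (\ref{tail}), the restriction of $s_\infty$ to $Z_n$ is weakly continuous. It therefore suffices to show that $y_k\in Z_n$ for large $k$. If this fails, then, since $Z_n\cup\Omega_n$ is open, we may assume that $y_k\in\Omega_n$ for all $k$.

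We have $u_{n+1}(y_k)\to u_{n+1}(y)=0$. Since $s_\infty(y_k)$ converges in $L^1$, it follows that $\la s_\infty(y_k),f_{u_{n+1}(y_k)}\ra\to0$. If $y_k\in D_{n+1}$, the modulus of this number is at least $\kappa\delta_{n+1}/4-3\delta_{n+2}>0$, by Lemma \ref{l5}(iv) and (\ref{tail}). So $y_k\notin D_{n+1}$ for large $k$, and consequently
\[
\|x\|_1\geq r_{n+1}-3\delta_{n+1}.
\]
If $n\geq1$, then $y\in D_n$, and (\ref{near}) with $m=n-1$ gives $\|x\|_1\leq r_n+3\delta_n$. This is impossible, as $r_{n+1}=r_n+8\delta_n$. If $n=0$, then (\ref{near}) with $m=0$ gives $\|x\|_1\leq3\delta_1$. This is impossible, as $r_1>6\delta_1$. \hfill$\square$

\medskip
Proof of Theorem \ref{t2}. Let $P(y):=\int\sqrt{1+y^2}$, a convex $1$-smooth function. Put
\[
G:=G_\infty+P,\qquad s:=s_\infty+\nabla P,\qquad h(z):=\la s(z),z\ra-G(z).
\]
For all $y,z\in L^1$,
\begin{equation}\label{breg}
h(z)-\la s(z),y\ra+G(y)\geq P(y)-P(z)-\la\nabla P(z),y-z\ra\geq0 .
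\end{equation}
The middle term is the integral of a function that vanishes when $z(\tau)=y(\tau)$ and increases strictly as $z(\tau)$ moves away from $y(\tau)$. Hence it is positive for $z\neq y$, so that $s$ is injective. For the same reason, if it tends to $0$ along a sequence $z=y_k$, then $y_k\to y$ in measure.

Let $J$ be the function whose epigraph is the closure in $L^1\times\R$ of $\{(s(z),t)\mid z\in L^1,\ t\geq h(z)\}$. It is lsc and $\dom J\subset3B$. Each $\la\cdot,y\ra$ is $\|\cdot\|_1$-continuous on $3B$, so (\ref{breg}) gives $J-\la\cdot,y\ra\geq-G(y)$ there, with equality at $s(y)$. Suppose that equality holds at $x$. Choose $y_k$ with $s(y_k)\to x$ and $\limsup h(y_k)\leq J(x)$. By (\ref{breg}), $y_k\to y$ in $Y$. Hence $\nabla P(y_k)\to\nabla P(y)$, and Lemma \ref{l6} gives $x=s(y)$.

It remains to show that $J$ is not convex. Let $x_0:=s(0)$ be its minimizer. Since $\dom J\neq\{x_0\}$, convexity would give points $x_k\neq x_0$ with $x_k\to x_0$ and $J(x_k)\to J(x_0)$. Choose $y_k$ with $\|s(y_k)-x_k\|_1<\|x_k-x_0\|_1$ and $h(y_k)\leq J(x_k)+1/k$. Then $y_k\neq0$, $s(y_k)\to x_0$, and $y_k\to0$ in $Y$ by (\ref{breg}). This contradicts Lemma \ref{l6}. \hfill$\square$

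\begin{corollary}\label{c3}
Let $X$ be a Banach space. Suppose there is a linear map $U:L^\infty\to X$ such that, for bounded sequences in $L^\infty$, $\|Ux_k\|\to0$ if and only if $\|x_k\|_1\to0$. Then there is a nonconvex lsc cofinite adequate function on $X$. This holds for every space containing $\ell^2$ and for every rearrangement invariant Banach function space on $[0,1]$.
\end{corollary}

Proof. The map $U$ is injective, and it is a uniform homeomorphism from the complete space $(3B,\|\cdot\|_1)$ onto its image, which is therefore closed. By the Radon--Nikod\'ym theorem, each $x^*\circ U$ is represented by a function in $L^1$. So $J\circ U^{-1}$, extended by $+\infty$, has the required properties. If $X$ contains $\ell^2$, use the inclusion of $L^\infty$ in $L^2\cong\ell^2$. If $X\neq L^\infty$ is rearrangement invariant, then $X\subset L^1$ continuously and $\|1_E\|_X\to0$ as $|E|\to0$, so we can take the inclusion for $U$. The space $L^\infty$ contains $\ell^2$. \hfill$\square$

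\begin{example}\label{e1}
Let $X$ be the space of functions with $\|x\|_p=o(p^{1/4})$ as $p\to\infty$, normed by $\sup_{p\in\mathbb N}p^{-1/4}\|x\|_p$. There is a nonconvex lsc adequate function on $X$, although every infinite dimensional closed subspace $E$ of $X$ contains $c_0$.
\end{example}

Indeed, Corollary \ref{c3} applies to the inclusion of $L^\infty$ in $X$. The second assertion follows from a classical argument. If no $L^p$ norm is equivalent on $E$ to the norm of $X$, then $E$ contains a normalized sequence tending to $0$ in every $L^p$. By the gliding hump argument, a subsequence is equivalent to the basis of $c_0$. Otherwise H\"older's inequality gives a constant $M$ with $\|x\|_p\leq Mp^{1/4}\|x\|_2$ on $E$ for all $p\in\mathbb N$. Take $L^2$-orthonormal $e_1,\dots,e_n\in E$, an even $p$, and $\theta$ uniformly distributed on the unit sphere of $\R^n$. Then
\[
M^pp^{p/4}\geq\mathbb E\Big\|\sum\theta_ie_i\Big\|_p^p=\mathbb E|\theta_1|^p\int\Big(\sum e_i^2\Big)^{p/2}\geq n^{p/2}\,\mathbb E|\theta_1|^p .
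\]
The right side tends to $1\cdot3\cdots(p-1)$ as $n\to\infty$, which is impossible for large $p$.

\section{Variational characterizations of scattered spaces and strictly singular operators}

We now combine the positive and negative results.

\begin{theorem}\label{t3}
For a compact Hausdorff space $K$, the following are equivalent:

\emph{(i)} $K$ is scattered;

\emph{(ii)} every lsc adequate function on $C(K)$ is convex;

\emph{(iii)} for every Banach space $X$ and every bounded operator $T:X\to C(K)$, every $T$-lsc cofinite adequate function on $X$ is convex.
\end{theorem}

Proof. (i) $\Rightarrow$ (ii) is in Corollary \ref{c1}, and (i) $\Rightarrow$ (iii) follows from Lemma \ref{l1} and Theorem \ref{t1}. If $K$ is not scattered, then $C(K)$ contains $C[0,1]$, and hence $\ell^2$. By Corollary \ref{c3}, (ii) fails, and (iii) fails for the identity of $C(K)$. \hfill$\square$

\medskip
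An operator is \emph{strictly singular} if it is not an isomorphism on any infinite dimensional subspace. A subset $S$ of a Hilbert space is a \emph{Tchebychev set} if every point has exactly one nearest point in $S$. In that case $\frac12\|\cdot\|^2+\iota_S$ is adequate, where $\iota_S$ is the indicator function of $S$.

\begin{theorem}\label{t4}
Let $X$ be a Hilbert space, $2<q<\infty$, and $T:X\to L^q(\mu)$ a bounded operator. The following are equivalent:

\emph{(i)} $T$ is strictly singular;

\emph{(ii)} $T$ is of type \emph{(T2)};

\emph{(iii)} every $T$-lsc adequate function on $X$ is convex;

\emph{(iv)} every $T$-closed Tchebychev set in $X$ is convex.
\end{theorem}

Proof. (i) $\Rightarrow$ (ii) If $\mu(E)<\infty$, then $x\mapsto(Tx)|_E\in L^2(E)$ is a strictly singular operator between Hilbert spaces, and so it is compact.

(ii) $\Rightarrow$ (iii) This follows from Theorem \ref{t1}.

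(iii) $\Rightarrow$ (iv) Apply (iii) to $\frac12\|\cdot\|^2+\iota_S$.

(iv) $\Rightarrow$ (i) Suppose that $T$ is an isomorphism on an infinite dimensional closed subspace $X_0$. By \cite[Cor.\ 5.1]{BS}, every infinite dimensional real Hilbert space contains a closed nonconvex Tchebychev set. Such a subset of $X_0$ is $T$-closed, and by Pythagoras' theorem it is a Tchebychev set in $X$. \hfill$\square$

\begin{remark}
Klee's theorem is the case $T=0$ of \emph{(iv)}. Theorems \ref{t3} and \ref{t4} show, for instance, that a Tchebychev set in $\ell^2$ is convex if it is closed in $\ell^2$ for the supremum norm. Likewise, a Tchebychev set in $H^1(\R^d)$, $d\geq3$, is convex if it is closed in $H^1(\R^d)$ for the norm of $L^{2d/(d-2)}$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BS} I. Bardamov, Y. Skvortsov, Nonconvex Chebyshev sets in real Hilbert spaces, arXiv:2612.13653 (2026).
\bibitem{BL} H. Brezis, E. Lieb, A relation between pointwise convergence of functions and convergence of functionals, Proc. Amer. Math. Soc. 88 (1983), 486--490.
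\bibitem{BrS} H. Brezis, W. A. Strauss, Semi-linear second-order elliptic equations in $L^1$, J. Math. Soc. Japan 25 (1973), 565--590.
\bibitem{CHP} R. Correa, A. Hantoute, P. P\'erez-Aros, On the Klee--Saint Raymond's characterization of convexity, SIAM J. Optim. 26 (2016), 1312--1321.
\bibitem{FHHMZ} M. Fabian, P. Habala, P. H\'ajek, V. Montesinos, V. Zizler, Banach Space Theory, Springer, 2011.
\bibitem{Haj} P. H\'ajek, Smooth norms that depend locally on finitely many coordinates, Proc. Amer. Math. Soc. 123 (1995), 3817--3821.
\bibitem{Har} P. Hartman, On functions representable as a difference of convex functions, Pacific J. Math. 9 (1959), 707--713.
\bibitem{KS} V. M. Kadets, G. Shekhtman, The Lyapunov theorem for $\ell_p$-valued measures, St. Petersburg Math. J. 4 (1993), 961--966.
\bibitem{Kl} V. Klee, Convexity of Chebyshev sets, Math. Ann. 142 (1961), 292--304.
\bibitem{LT} J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces I, Springer, 1977.
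\bibitem{Ph} R. R. Phelps, Convex Functions, Monotone Operators and Differentiability, 2nd ed., Springer, 1993.
\bibitem{RS} T. Ruf, B. Schmidt, Unique minimizers and the representation of convex envelopes in locally convex vector spaces, J. Convex Anal. 29 (2022), 929--937.
\bibitem{SR} J. Saint Raymond, Weak compactness and variational characterization of the convexity, Mediterr. J. Math. 10 (2013), 927--940.
\bibitem{Si} S. Simons, A convergence theorem with boundary, Pacific J. Math. 40 (1972), 703--708.
\bibitem{St} C. Stegall, Optimization of functions on certain subsets of Banach spaces, Math. Ann. 236 (1978), 171--176.
\bibitem{VH} M. Volle, J.-B. Hiriart-Urruty, A characterization of essentially strictly convex functions on reflexive Banach spaces, Nonlinear Anal. 75 (2012), 1617--1622.
\bibitem{VHZ} M. Volle, J.-B. Hiriart-Urruty, C. Z\u{a}linescu, When some variational properties force convexity, ESAIM Control Optim. Calc. Var. 19 (2013), 701--709.
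\bibitem{VZ} M. Volle, C. Z\u{a}linescu, Strongly adequate functions on Banach spaces, arXiv:1203.1145 (2012).
\end{thebibliography}

\end{document}
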